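# Estimating Quality of Gaussian-Kernel Learning Under Interval Uncertainty: An Approximation Scheme in Every Dimension and the Limit of Feasibility

Claude

*Autonomous unpublished manuscript*

**Summary.** When training examples are only known to lie in boxes, a measure of classification quality has a range of possible values. Nguyen, Ho, and Kreinovich estimated this range for small errors and showed that computing it exactly is NP-hard. We determine, for the Gaussian kernel, how large the errors can be before approximation becomes infeasible. Let $\rho$ be the average box diameter in units of the bandwidth, and let $N$ be the input length. For every fixed accuracy and in any dimension, we approximate the set of *all* possible kernel matrices, deterministically, in time $2^{O(\rho^2)}N^{O(1)}$. This gives the ranges of three standard quality measures (away from their singularities) and of the validation loss of the trained Support Vector Machine (SVM). The time is polynomial for $\rho=O(\sqrt{\log N})$. Under the Satisfiability Hypothesis, the exponent 2 is optimal for five of the six endpoints of the three ranges. The sixth endpoint can be approximated in polynomial time for every $\rho$.

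## 1 Formulation of the Problem

*Kernel learning: notation.* We have examples $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i=\pm1$. Taking the bandwidth as the unit of length, we write the Gaussian kernel as
$$G(p,p')=\exp(-\|p-p'\|^2)=\langle\phi(p),\phi(p')\rangle .$$
The kernel matrix $K=K(x)$ has entries $K_{ij}=G(x_i,x_j)$. Let $n^\pm$ be the class sizes, $\phi^\pm$ the class averages of the vectors $\phi(x_i)$, and $\bar\phi$ their overall average. Put $\Delta=\phi^+-\phi^-$.

*Three measures of quality.* Kernel target alignment [2], the class separability measure [16], and the feature-space measure [11] are
$$\mathrm{KTA}=\frac{y^TKy/n^2}{\|K\|_F/n},\qquad \mathrm{CSM}=\frac{s_b/n}{s_t/n},\qquad \mathrm{FSM}=\frac{\mathrm{sd}^++\mathrm{sd}^-}{\|\Delta\|^2}.$$
Here $s_b=(n^+n^-/n)\|\Delta\|^2$ is the between-class scatter, $s_t=n(1-\|\bar\phi\|^2)$ is the total scatter, and $\mathrm{sd}^\pm$ are the sample standard deviations of $\langle\phi(x_i),\Delta\rangle$ in the two classes.

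Each ratio is unstable when its denominator is near 0. We call a data set *$\kappa$-regular* for a measure if the displayed denominator is at least $\kappa$ and $n^\pm\ge\max(2,\kappa n)$.

*Quality of the trained SVM.* We can also split the examples into a training part and a validation part. The SVM without offset is the vector $f$ minimizing $\lambda\|f\|^2$ plus the average of $\max(0,1-y_i\langle f,\phi(x_i)\rangle)$ over the training part. The minimum is the *training objective*. The average of the same loss over the other part is the *validation loss*.

*Interval uncertainty.* For each $i$ we only know a box $X_i=\prod_k[a_{ik},b_{ik}]$, with rational endpoints, that contains $x_i$. A data set is *admissible* if $x_i\in X_i$ for all $i$. We want the range of each measure over the admissible data sets. Let $N\ge nd$ be the input length, let $w_i=b_i-a_i$, and put
$$\rho=\max\Big(1,\ \frac1n\sum_i\|w_i\|\Big).$$

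*What was known.* This problem was posed in [12]. That paper gives linearized estimates for small errors and proves that the exact ranges of KTA and CSM are NP-hard to compute. Its reduction uses a specially constructed feature map. It does not cover FSM, standard kernels, or approximation to a fixed accuracy.

Later work encloses each uncertain example in a feature-space ball [9], or bounds kernel values to obtain conclusions about SVMs [18] and two-sample statistics [17] with missing data. We know of no guarantee that such enclosures are close to the true range. The closest approximation scheme we know is for a different objective: $k$-means with a bounded number of missing coordinates per point [4]. In our problem, all $nd$ coordinates may be uncertain.

*What we prove.* Section 2 gives one approximation scheme for all the above measures. Section 3 shows that its dependence on $\rho$ has the optimal exponent. Section 4 treats the one endpoint to which this lower bound does not apply.

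## 2 How to Estimate the Range When the Errors Are Not Small

*Comparing data sets.* For an $n\times n$ matrix, let $|B|_1=n^{-2}\sum_{i,j}|B_{ij}|$. Let $D(x,x')$ be the minimum of $|K(x)-K(x')|_1$ over all label-preserving renumberings of $x'$. In the following theorem, the labels may come from any fixed finite set.

**Theorem 1.** *For every $\varepsilon>0$, there are a constant $C(\varepsilon)$ and a deterministic algorithm that, in time $2^{C(\varepsilon)\rho^2}N^{O(1)}$, produces a list of admissible data sets with the following property: every admissible $x$ satisfies $D(x,x')\le\varepsilon$ for some $x'$ on the list. The exponent of $N$ is an absolute constant.*

*Main idea.* We write each example as a structured point plus a residual. The structured points are computed, coordinate by coordinate, from a bounded number of shared vectors. The residuals are so weakly correlated that only their lengths affect the kernel matrix. We then show that $2^{O(\rho^2)}N^{O(1)}$ candidates for the shared vectors suffice, whatever the dimension.

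Several tools are borrowed. The decomposition uses an energy-decrement argument as in [7, 15]. The pattern of guessing a sample, solving a linear program, and rounding comes from [1]. The telescoping estimator of random depth follows [13].

**Proof.** We take $\varepsilon=1/q$ for an integer $q\ge2$ and achieve error $40\varepsilon$, which suffices. Put
$$R=6q^2,\quad J=2q^2,\quad h=16q^2R^4,\quad H=h^3(4R^2+1),\quad T=R^2H^4,\quad t=J+TH.$$
Below, "bounded" means bounded in terms of $\varepsilon$. We use the fact that $r$ pairwise independent uniform $b$-bit strings can be generated from an explicit sample space of size $O((r+2^b)^2)$ [8].

*Step 1: room for residuals.* Consider one box $X$, with corners $a,b$, center $c$, and $w=b-a$. Call it *wide* if
$$\sum_k\min(w_k^2,h^{-2})\ge h(4R^2+1),$$
and *narrow* otherwise. For a narrow box, let $P=\{k:w_k>1/h\}$. Then $|P|\le H$ and $\sum_{k\notin P}w_k^2\le H$. The *room* at $m\in X$ is
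$$v(m)=R^2\ \text{ (wide box)},\qquad v(m)=\sum_{k\notin P}(m_k-a_k)(b_k-m_k)\ \text{ (narrow box)}.$$
We will use the identity
$$(p_k-m_k)^2=(m_k-a_k)(b_k-m_k)-(p_k-a_k)(b_k-p_k)+2(p_k-m_k)(c_k-m_k).\tag{1}$$

**Lemma 1.** *Given $m\in X$, we can compute pairwise orthogonal vectors $\xi_1,\dots,\xi_h$ with $m+\xi_l\in X$ and $\|\xi_l\|^2\ge v(m)-\varepsilon$.*

*Proof.* In a wide box, greedily form $h$ disjoint groups of coordinates, each with $\sum w_k^2\ge4R^2$. Let $\xi_l$ move each coordinate of the $l$-th group to its farther endpoint. Then $\|\xi_l\|\ge R$.

In a narrow box, let $\xi_l=p-m$, where $p$ is a vertex of the polytope
$$\{p\in X:\ p_k=m_k\ (k\in P),\ \ \langle p-m,c-m\rangle=0,\ \ \langle p-m,\xi_j\rangle=0\ (j<l)\}.$$
This polytope is nonempty, since it contains $m$. At a vertex, at most $l\le h$ coordinates outside $P$ lie strictly inside their intervals. Summing (1) over $k\notin P$ gives $\|\xi_l\|^2\ge v(m)-h/(4h^2)$. ∎

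*Step 2: recipes and menus.* Let $z=(z_1,\dots,z_t)$ be a tuple of vectors in $\mathbb R^d$. We call the first $J$ of them *anchors* and the others *shared directions*. Let $\operatorname{clip}$ be the nearest-point projection onto $X$; it acts coordinatewise. A *recipe* for $X$ is a map $z\mapsto m(z)\in X$ of one of two kinds.

- A constant recipe is $m=a+(l/q)w$, where $1\le l\le q$.
- Any other recipe chooses an anchor $z_j$ and starts from $m=\operatorname{clip}(z_j)$. It then makes a prescribed sequence of at most $T$ steps $m\leftarrow\operatorname{clip}(m\pm H^{-3}g)$, where each $g$ is a shared direction or a private direction.

The *private directions* are $m-z_j$ and, for a narrow box, also the unit coordinate vectors indexed by $P$ and the vector $c-m$ with its $P$-coordinates set to zero.

The number of recipes is bounded. Allowing repetitions, we give every box the same number $S$ of them. The coordinate $m_k(z)$ depends only on $\zeta_k=(z_{1k},\dots,z_{tk})$. By induction on the steps, it is $3^T$-Lipschitz in the maximum norm.

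The *menu* of $X$ at $z$ has one entry for each recipe $m=m(z)$, each $l\le h$, and each $s\in\{0,\varepsilon,2\varepsilon,\dots,R^2\}$. This entry is a point $m+\theta\xi_l\in X$, where $\xi_l$ comes from Lemma 1 and the rational $\theta\in[0,1]$ is chosen so that
$$\min(s,v(m))-\varepsilon\le\|\theta\xi_l\|^2\le s.\tag{2}$$
Every menu has the same bounded number $M$ of entries.

It remains to say where we look for $z$. Let $\omega=\frac1n\sum_iw_i$ and $\Omega=\prod_k[-\omega_k,\omega_k]$, so that $\|\omega\|\le\rho$. Generate pairwise independent indices $i_1,\dots,i_J$ by reducing $\lceil\log_2n\rceil$-bit strings modulo $n$. Each value then has probability between $1/(2n)$ and $2/n$. Every outcome with $\sum_j\|w_{i_j}\|\le4J\rho$ defines a *search box*
$$Z=X_{i_1}\times\dots\times X_{i_J}\times\Omega^{t-J}.$$
There are $O((n+J)^2)$ search boxes.

*Step 3: every data set is described by recipes.* If $\|r\|\le R$, then
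$$\big|G(m+r,p)-e^{-\|r\|^2}G(m,p)\big|\le\begin{cases}2|\langle r,m-p\rangle|&\text{always,}\\ \varepsilon&\text{if }\|m-p\|\ge2R.\end{cases}\tag{3}$$
The first bound holds because $e^{-u}$ is 1-Lipschitz for $u\ge0$. In the second case, both terms are at most $e^{-R^2}$.

**Lemma 2.** *For every admissible $x$, there are a tuple $z$ in some search box, numbers $s_i\in\{0,\varepsilon,\dots,R^2\}$, and independent random recipes with values $m_i=m_i(z)$, such that $s_i\le v_i(m_i)+\varepsilon$ always, and*
$$\frac1n\sum_i\mathbb E\,\big|G(x_i,p)-e^{-s_i}G(m_i,p)\big|\le8\varepsilon\quad\text{for all }p\in\mathbb R^d.\tag{4}$$

*Proof.* Take the anchors $z_j=x_{i_j}$. Call $i$ *anchored* if $x_i$ is within distance $R$ of an anchor. Call it *crowded* if more than $\varepsilon n$ examples are within distance $R$ of $x_i$.

For a crowded $i$, the expected number of anchors within distance $R$ is at least $J\varepsilon/2=q$. By Chebyshev's inequality, $i$ is unanchored with probability at most $\varepsilon$. Also, $\mathbb E\sum_j\|w_{i_j}\|\le2J\rho$. Hence some outcome defines a search box and leaves at most $2\varepsilon n$ crowded indices unanchored. Fix this outcome. If a ball of radius $R/2$ contains more than $\varepsilon n$ examples, they are all crowded. So every such ball contains at most $2\varepsilon n$ unanchored examples.

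For an unanchored $i$, take $s_i=0$ and a uniformly random constant recipe. Suppose that $\|x_i-p\|>R/2=3q^2$, so that $G(x_i,p)\le\varepsilon$. If $\|w_i\|\le2q^2$, none of the $q$ possible points $m_i$ is within distance $q$ of $p$. Otherwise, these points are more than $2q$ apart, and at most one of them is. In both cases $\mathbb E\,G(m_i,p)\le2\varepsilon$. Including the at most $2\varepsilon n$ remaining ones, the unanchored indices contribute at most $5\varepsilon$ to (4).

For an anchored $i$, fix an anchor $z_{j(i)}$ within distance $R$. Start from $m_i=\operatorname{clip}(z_{j(i)})$, and write $r_i=x_i-m_i$. Clipping does not increase the distance to $x_i$, so $\|r_i\|\le R$. For the same reason, if $\|g\|\le H$ and $|\langle r_i,g\rangle|>1/H$, then a step along $g$ with the appropriate sign lowers $\|r_i\|^2$ by at least $2H^{-4}-H^{-4}=H^{-4}$. Repeat the following operations as long as possible.

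- If a private direction $g$ satisfies $|\langle r_i,g\rangle|>1/H$, make this step at $i$.
- If some $u\in\Omega$ with $\|u\|\le R$ satisfies $|\langle r_i,u\rangle|>1/H$ for more than $n/H$ anchored indices, make $u$ the next shared direction and step along it at these indices.

All these directions have norm at most $H$. So each index makes at most $T$ steps, and at most $TH$ shared directions are used. Set the unused ones to 0.

At termination, for a narrow box, (1) and the first stopping condition give
$$\|r_i\|^2\le v_i(m_i)+2/H+|P|/H^2\le v_i(m_i)+\varepsilon.$$
For a wide box, $\|r_i\|^2\le R^2=v_i(m_i)$. Let $s_i$ be $\|r_i\|^2$ rounded down to a multiple of $\varepsilon$.

In the remaining sums, $i$ runs over the anchored indices. For a unit vector $g$, put $u=\frac1n\sum_i\operatorname{sign}(\langle r_i,g\rangle)\,r_i$. Since $|r_{ik}|\le w_{ik}$, we have $u\in\Omega$. Also $\|u\|\le R$. The second stopping condition gives
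$$\Big(\frac1n\sum_i|\langle r_i,g\rangle|\Big)^2=\langle u,g\rangle^2\le\|u\|^2\le\frac1n\sum_i|\langle r_i,u\rangle|\le\frac{1+R^2}{H}\le\frac1{h^2}.\tag{5}$$

Now apply (3). The indices with $\|m_i-p\|\ge2R$ contribute at most $\varepsilon$. For the others, $\|z_{j(i)}-p\|\le4R$ and
$$|\langle r_i,m_i-p\rangle|\le1/H+|\langle r_i,z_{j(i)}-p\rangle|.$$
Applying (5) once per anchor bounds their contribution by $2/H+8RJ/h\le\varepsilon$. Rounding $\|r_i\|^2$ to $s_i$ costs another $\varepsilon$. This proves (4). ∎

*Step 4: searching for the shared vectors.* A Euclidean net of a search box can have size exponential in $d$. We need less than such a net: it is enough to preserve most members of a given family of truncated squared distances.

**Lemma 3.** *Let $Z=\prod_{k=1}^dZ_k$, where $Z_k\subset\mathbb R^t$ is a box with sides at most $\sigma_k$, and let $W=1+\sum_k\sigma_k^2$. Suppose that we are given a finite weighted family of polynomial-time computable functions*
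$$F(z)=\sum_kg_k(\zeta_k)^2,$$
*with each $g_k$ 1-Lipschitz in the maximum norm. Write $\operatorname{Av}$ for the weighted average over the family, and $\bar F=\min(F,1)$. For every $\beta\in(0,1)$, in time $2^{C(t,\beta)W}$ times a polynomial in the input length, we can compute $Z'\subset Z$ such that every $z\in Z$ has some $z'\in Z'$ with*
$$\operatorname{Av}|\bar F(z)-\bar F(z')|\le\beta.$$

*Proof.* Let $\delta=\beta/70$. We may assume that $g_k\ge0$.

(a) *Discretization.* Whenever $\sigma_k>\delta$, cut each side of $Z_k$ into $\lceil\sigma_k/\delta\rceil$ equal parts. This splits $Z$ into $2^{O(tW/\delta^2)}$ boxes, which we treat separately. So we may assume that $\sigma_k\le\delta$. By enlarging the bounds $\sigma_k$, we may also assume that each $\sigma_k/\delta$ is a power of two in $[1/d,1]$, with $\sum_k\sigma_k^2\le4W$.

Halving all sides of $Z_k$ a total of $l$ times gives its *cells of depth $l$*. Let $L$ be least with $4W\cdot4^{-L}\le\delta^2$. The *grid* of $Z_k$ consists of the $2^{tL}=(W/\delta^2)^{O(t)}$ centers of the cells of depth $L$. Moving $z$ to the grid changes $\sqrt F$ by at most $\delta$, and hence $\bar F$ by at most $2\delta$. From now on, $z$ is on the grid.

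(b) *An estimate that uses few bits of $z$.* Let $f_k=g_k(\zeta_k)^2$. Let $f_{kl}$ be the minimum of $g_k^2$ over the grid points in the depth-$l$ cell of $\zeta_k$. Then $f_{kL}=f_k$, and the Lipschitz condition gives
$$0\le f_{kl}-f_{k,l-1}\le f_k-f_{k,l-1}\le4\sigma_k2^{-l}\sqrt{f_k}.$$
Put $\pi_{kl}=(\sigma_k/\delta)^22^{-l}$. Choose pairwise independent depths $l_k\in\{0,\dots,L\}$ with $\Pr(l_k\ge l)=\pi_{kl}$ for $1\le l\le L$. A sample space of size $O(d^44^L)$ suffices. Define
$$\hat F=\sum_k\Big(f_{k0}+\sum_{l=1}^{l_k}\frac{f_{kl}-f_{k,l-1}}{\pi_{kl}}\Big).$$
Then $\mathbb E\hat F=F(z)$. The standard deviation of the $k$-th term is at most
$$\sum_l\frac{f_{kl}-f_{k,l-1}}{\sqrt{\pi_{kl}}}\le4\delta\sqrt{f_k}\sum_{l\ge1}2^{-l/2}\le10\delta\sqrt{f_k}.$$
Thus $\operatorname{Var}\hat F\le100\delta^2F(z)$.

All the estimates $\hat F$ are determined by the depth-$l_k$ cells of the points $\zeta_k$. There are $2^{t\sum_kl_k}$ possible choices of these cells, and $\mathbb E\sum_kl_k\le4W/\delta^2$.

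(c) *A convex loss.* Put $\ell_F(u)=|u-\hat F|$ if $\hat F<1$, and $\ell_F(u)=\max(1-u,0)$ otherwise. This function is convex, and
$$|\min(u,1)-\min(\hat F,1)|\le\ell_F(u)\le|u-\hat F|.$$
If $F=F(z)\le2$, then $\mathbb E\,\ell_F(F)\le15\delta$ by the variance bound. If $F>2$, Chebyshev's inequality gives
$$\mathbb E\,\ell_F(F)\le F\Pr(\hat F<1)\le\frac{100\delta^2F^2}{(F-1)^2}\le15\delta.$$
So some outcome has both $\sum_kl_k\le8W/\delta^2$ and $\operatorname{Av}\ell_F(F(z))\le30\delta$.

(d) *Linear programming.* The algorithm tries every outcome with $\sum_kl_k\le8W/\delta^2$ and every choice of the corresponding cells. For each, it uses linear programming to find distributions $\mu_k$ on the grids that minimize
$$\operatorname{Av}\ell_F(F_\mu),\qquad\text{where }F_\mu=\sum_k\mathbb E_{\mu_k}g_k^2.$$
For the outcome from (c) and the true cells of $z$, the point masses at $\zeta_k$ show that the minimum is at most $30\delta$. Hence $\operatorname{Av}|\bar F(z)-\min(F_\mu,1)|\le60\delta$.

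(e) *Rounding.* Draw $\zeta_k'$ from $\mu_k$, independently. For two independent copies $g,g'$ of $g_k(\zeta'_k)$, we have $|g-g'|\le\delta$. Therefore
$$\operatorname{Var}(g^2)=\tfrac12\mathbb E(g-g')^2(g+g')^2\le2\delta^2\,\mathbb Eg^2,$$
and $\operatorname{Var}F(z')\le2\delta^2F_\mu$. The method of conditional expectations now finds a point $z'$ with
$$\operatorname{Av}\frac{(F(z')-F_\mu)^2}{1+F_\mu}\le2\delta^2.$$
We put this point into $Z'$.

For $u,u'\ge0$, we have $(\min(u',1)-\min(u,1))^2\le3(u'-u)^2/(1+u)$, as one sees by treating $u\le2$ and $u>2$ separately. Hence $\operatorname{Av}|\bar F(z')-\min(F_\mu,1)|\le3\delta$. The total error is at most $65\delta\le\beta$. ∎

We apply Lemma 3 to each search box, with two families of functions:

- $H^{-1}\|m(z)-\tilde m(z)\|^2$, for every ordered pair among the $nS$ recipes of all the boxes;
- $H^{-1}\sum_{k\notin P}(m_k(z)-c_k)^2$, for each of the $nS$ recipes (the zero function if the box is wide).

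Each family has total weight $1/2$, spread uniformly, and we take $\beta=\varepsilon/(2HS^2)$. The side bounds $\sigma=2\omega+\sum_jw_{i_j}$ satisfy $\|\sigma\|\le(4J+2)\rho$. After rescaling $z$ to make the Lipschitz constants 1, the quantity $W$ is at most a bounded multiple of $\rho^2$. For every resulting $z'$, the algorithm constructs the $n$ menus.

*Step 5: some selection from these menus is close to $x$.* Take $z$, $s_i$, and the random recipes from Lemma 2. Let $z'$ correspond to $z$ in Lemma 3, and write $m_i'=m_i(z')$. Let $B(m)$ be the matrix with unit diagonal and off-diagonal entries $e^{-s_i-s_j}G(m_i,m_j)$. For $i\ne j$,
$$|K_{ij}-B(m)_{ij}|\le|G(x_i,x_j)-e^{-s_i}G(m_i,x_j)|+|G(x_j,m_i)-e^{-s_j}G(m_j,m_i)|.\tag{6}$$
By independence, we can condition on the second argument of $G$ and apply (4). This gives $\mathbb E|K(x)-B(m)|_1\le16\varepsilon$.

For every choice of recipes, Lemma 3 gives
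$$|B(m)-B(m')|_1\le\varepsilon+e^{-H}\le2\varepsilon,\qquad\frac1n\sum_i|v_i(m_i)-v_i(m_i')|\le\varepsilon.$$
For the second bound, note that a function $F$ of the second family never exceeds 1, and that the room equals a constant minus $HF$.

Let $x_i'$ be the menu entry at $z'$ given by the $i$-th recipe, the number $s_i$, and an independent uniform $l\le h$. Write $r_i'=x_i'-m_i'$. By (2) and Lemma 2,
$$0\le s_i-\|r_i'\|^2\le2\varepsilon+|v_i(m_i)-v_i(m_i')|.$$
The $h$ possible residuals are orthogonal and have norm at most $R$. So, when $\|m_i'-p\|<2R$, Bessel's inequality gives
$$2\,\mathbb E_l|\langle r_i',m_i'-p\rangle|\le4R^2/\sqrt h=\varepsilon.$$
By (3), inequality (4) therefore holds for $(x',m')$ with $4\varepsilon$ on the right. The pairs $(x_i',m_i')$ are independent, so the argument from (6) gives $\mathbb E|K(x')-B(m')|_1\le8\varepsilon$.

Adding the three bounds, we see that some selection $x'$ of one entry per menu satisfies $|K(x)-K(x')|_1\le26\varepsilon$.

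*Step 6: a bounded number of selections suffices.* Fix the menus, and put $\alpha=\varepsilon/M$. Let $u$ be uniformly distributed on the $nM$ entries, and define
$$\operatorname{dist}(p,p')^2=\mathbb E_u(G(p,u)-G(p',u))^2.$$
The operator $\mathbb E_u\,\phi(u)\otimes\phi(u)$ has trace 1, so at most $\alpha^{-2}$ of its eigenvalues exceed $\alpha^2$. If $\Pi$ is the projection onto the corresponding eigenspaces, then
$$\operatorname{dist}(p,p')^2\le\|\Pi\phi(p)-\Pi\phi(p')\|^2+2\alpha^2.$$
By a volume argument, at most $(1+2/\alpha)^{1/\alpha^2}$ entries can have all mutual distances above $2\alpha$. So we can greedily divide the entries into a bounded number of groups of diameter at most $6\alpha$. This leaves slack for evaluating the distances approximately.

Suppose that the $i$-th points of two selections lie in the same group, for every $i$. Replacing first the row points and then the column points shows that their kernel matrices differ by at most $2M\cdot6\alpha=12\varepsilon$ in $|\cdot|_1$.

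The *type* of an index consists of its label and the sequence of groups of its $M$ entries. The number of types is bounded. For each type, count how many indices choose each of the $M$ positions in the menu. Two selections with the same counts are at $D$-distance at most $12\varepsilon$.

In a type with $\nu$ indices, round the counts of positions $2,\dots,M$ down to multiples of $\lceil\varepsilon\nu/M\rceil$, and move the excess to position 1. Over all types, this changes at most $\varepsilon n$ points, and so changes the matrix by at most $2\varepsilon$. The number of rounded count vectors is bounded, and the algorithm outputs one selection for each of them.

The total error is $26\varepsilon+14\varepsilon=40\varepsilon$.

*Running time.* Step 4 takes time $2^{C(\varepsilon)\rho^2}N^{O(1)}$, and each $z'$ then requires a bounded multiple of $N^{O(1)}$ operations. Square roots and exponentials are only needed approximately. Each recipe step, and each vertex computation in Lemma 1, multiplies the bit length over a common denominator by a bounded factor. So the exponent of $N$ does not depend on $\varepsilon$. This proves Theorem 1. ∎

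*Other radial kernels.* Suppose that $\psi$ is continuous on $[0,\infty)$ and has a finite limit at infinity. Then $\psi(\|p-p'\|)$ is a uniformly continuous function of $G(p,p')$. Theorem 1 therefore holds for all such kernels, including the Matérn and inverse multiquadric ones.

**Theorem 2.** *Fix $\varepsilon,\kappa,\lambda>0$, and let $Q$ be KTA, CSM, or FSM. In time $2^{O(\rho^2)}N^{O(1)}$, we can find admissible data sets $x^-$ and $x^+$ such that*
$$Q(x^-)-\varepsilon\le Q(x)\le Q(x^+)+\varepsilon$$
*for every $\kappa$-regular admissible $x$. For the SVM training objective and validation loss, the same holds for every admissible $x$, provided that each of the two parts has at least $\kappa n$ examples.*

In particular, when all admissible data sets are regular, we get a guaranteed enclosure whose endpoints are within $\varepsilon$ of the exact ones.

**Proof.** Apply Theorem 1 with a small accuracy $\alpha$. All the measures are invariant under label-preserving renumbering, so we only need to compare matrices with $|K-K'|_1\le\alpha$. For these, $\|K-K'\|_F/n\le\sqrt\alpha$.

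Each numerator and denominator in the three ratios is either affine in $K$ or a seminorm of $K$. By the Cauchy–Schwarz inequality, each has size $O(1/\kappa)$ and is $O(1/\kappa)$-Lipschitz in the norm $\|\cdot\|_F/n$. We discard the listed data sets whose denominator is below $\kappa/2$, and return the remaining ones with the smallest and largest $Q$. For sufficiently small $\alpha$, they have the required property. If nothing remains, no admissible data set is $\kappa$-regular.

For the SVM, let the label also record the part to which an example belongs. With averages taken over the training part, the dual problem is
$$\max_{0\le u_i\le1}\ \operatorname{Av}u_i-\lambda\|f_u\|^2,\qquad f_u=\frac1{2\lambda}\operatorname{Av}u_iy_i\phi(x_i).$$
Replacing $K$ by $K'$ changes this objective by at most $\eta=\alpha/(4\lambda\kappa^2)$, for every $u$. This settles the training objective.

Let $u$ and $u'$ be the maximizers for $K$ and $K'$. Then $u'$ is $2\eta$-optimal for $K$, so $\lambda\|f_u-f_{u'}\|^2\le2\eta$, with both vectors formed from the first data set. With $u'$ fixed, replacing $K$ by $K'$ changes the validation predictions by at most $2\eta$ on average. So the validation losses differ by at most $\sqrt{2\eta/\lambda}+2\eta$, which tends to 0 with $\alpha$. ∎

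## 3 For Larger Errors, Even Approximation Is Hard

*Motivations.* Theorem 2 gives polynomial time for $\rho=O(\sqrt{\log N})$. To ask whether this limit can be raised, we need a quantitative assumption about NP-hard problems.

We use the *Satisfiability Hypothesis* [14, 10]: for no $\gamma>0$ can satisfiability of CNF formulas of length $s$ be decided deterministically in time $O(2^{s^{1-\gamma}})$. We do not use the stronger Exponential Time Hypothesis, whose refutation has recently been announced; see [10].

**Theorem 3.** *There are constants $\varepsilon_0,\kappa>0$ such that the following holds for both endpoints of the range of KTA, both endpoints for FSM, and the upper endpoint for CSM, even when all admissible data sets are $\kappa$-regular.*

1. *Computing the endpoint with accuracy $\varepsilon_0$ is NP-hard.*
2. *Under the Satisfiability Hypothesis, for every $\gamma\in(0,1)$, this cannot be done in time $2^{O(\rho^{2-\gamma})}N^{O(1)}$. Nor can it be done in polynomial time on the instances with $\rho\le(\log N)^{1/2+\gamma}$.*

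**Proof.** We use Dinur's nearly linear PCP theorem [3]. It gives a constant $\gamma_0>0$ and a polynomial-time map from formulas of length $s$ to 3-CNF formulas with $m\le s(\log s)^{O(1)}$ clauses, each on three distinct variables. Satisfiable formulas are mapped to satisfiable ones. For the others, every assignment violates at least $\gamma_0m$ clauses. By repeating clauses, we may assume that $m$ is large.

*The basic construction.* We encode local assignments as in [5]. Let $\nu\le3m$ be the number of variables, and let $L$ be a large constant. For each clause and each of its seven satisfying assignments, take the face of $[0,L]^\nu$ on which its three coordinates equal 0 or $L$ according to that assignment. Add copies of the whole cube until the faces form a fraction $\theta$ of all boxes. Here $1/\theta$ is a constant integer, and we choose $\theta$ and $L$ so that
$$\tau=(1-\theta)^2\cdot\frac{6+\gamma_0}{7}\cdot(1-2e^{-L^2/4})>\frac67.$$
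We call this collection the *gadget*. For points chosen in its boxes, define the following averages over all pairs or triples of indices:
$$\Phi=\operatorname{Av}K_{ij},\quad\Psi=\operatorname{Av}K_{ij}^2,\quad\Gamma=\operatorname{Av}(2K_{ij}-K_{ij}^2),\quad\Theta=\operatorname{Av}K_{ij}K_{il}.$$
All the averaged terms lie in $[0,1]$.

If the formula is satisfiable, a fraction $1-6\theta/7$ of the points can coincide. For such a choice,
$$\Phi,\Psi,\Gamma\ge1-2\theta\cdot\tfrac67,\qquad\Theta\ge1-3\theta\cdot\tfrac67.$$

Suppose that it is unsatisfiable. Rounding any point to the nearest vertex shows that this point is at distance at least $L/2$ from a fraction at least $(6+\gamma_0)/7$ of the faces. Counting the pairs and triples that contain exactly one face, we get, for every choice of points,
$$\Phi,\Psi,\Gamma\le1-2\theta\tau,\qquad\Theta\le1-3\theta\tau.$$
So the maximum of each of the four averages has a constant gap between the two cases.

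*From the gadget to the measures.* We add exactly known examples. A *cluster* is a set of coinciding exact examples. Using one extra coordinate, we put the clusters at distance at least $m$ from each other and from the cube. The formulas below hold up to errors that tend to 0 as $m\to\infty$, uniformly over admissible data sets. Let $\mu$ be the reciprocal of a large constant integer.

In the first instance, the two classes have equal size. The negative class is one cluster. The gadget forms a fraction $\mu$ of the positive class, and the rest of this class is another cluster. With $b=1+(1-\mu)^2$, we have $\|\Delta\|^2=4\|\bar\phi\|^2=b+\mu^2\Phi$. Hence
$$\mathrm{CSM}=\frac{b+\mu^2\Phi}{4-b-\mu^2\Phi},\qquad4\,\mathrm{KTA}^2=\frac{(b+\mu^2\Phi)^2}{b+\mu^2\Psi}=b+\mu^2\big(\Gamma+O(\mu^2)\big).$$
The value $\langle\phi(x_i),\Delta\rangle$ is constant on the negative class. It equals $1-\mu$ on the positive cluster and $\mu\operatorname{Av}_jK_{ij}$ on the gadget. Its variance on the positive class is therefore $\mu(1-\mu)(1-\mu-\mu\Phi)^2+O(\mu^3)$, and
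$$\mathrm{FSM}=\frac{\sqrt{\mu(1-\mu)}}{b}\Big(1-\mu-\mu\big(\Phi+O(\mu)\big)\Big).$$
This instance handles the upper endpoints for CSM and KTA and the lower endpoint for FSM.

In the second instance, we split the positive cluster into one-point clusters. Then $\|\Delta\|^2=1+\mu^2\Phi$, and the variance on the positive class is $\mu^3\Theta-\mu^4\Phi^2$. So
$$\mathrm{FSM}^2=\mu^3\big(\Theta+O(\mu)\big).$$
This handles the upper endpoint for FSM.

In the third instance, let the gadget have $g$ boxes. Each class consists of a copy of the gadget, in the same cube, and of its own cluster of size $g$. Positive definiteness of $G$ and $G^2$ gives
$$y^TKy\ge2g^2,\qquad\|K\|_F^2\le(2+4\max\Psi)g^2.$$
Both bounds are attained when the two copies use the same maximizer of $\Psi$. Thus the lower endpoint for KTA is $1/(2\sqrt{2+4\max\Psi})$.

*Completing the reduction.* The constants in the $O$-terms are absolute. Fix $\mu$ so small that the terms added to $\Phi$, $\Gamma$, and $\Theta$ are below a quarter of the respective gaps. Each of the five endpoints then has a constant gap between satisfiable and unsatisfiable formulas. The clusters keep all the denominators above a constant $\kappa$. This proves part 1.

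In these instances, $N=m^{O(1)}$ and $\rho^2\le L^2\nu\le s(\log s)^{O(1)}$. An algorithm with the first time bound in part 2 would therefore decide satisfiability in time $2^{s^{1-\gamma/2+o(1)}}$.

For the last claim, append exact zero coordinates until $\log N\ge\rho^{2/(1+2\gamma)}$. This does not change the ranges. A polynomial-time algorithm for the padded instances would decide satisfiability in time $2^{s^{1/(1+2\gamma)+o(1)}}$. ∎

## 4 The Worst-Case Separability Can Be Estimated for Errors of Any Size

*Motivations.* Theorem 3 omits the lower endpoint for CSM. This endpoint is the separability that we can guarantee whatever the true data are. It behaves differently because it reduces to minimizing a convex function of an average.

**Theorem 4.** *For fixed $\varepsilon,\kappa\in(0,1)$, there is a polynomial-time algorithm that, for arbitrary boxes, finds an admissible $x^-$ with $\mathrm{CSM}(x^-)\le\mathrm{CSM}(x)+\varepsilon$ for every $\kappa$-regular admissible $x$.*

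Here the degree of the polynomial depends on $\varepsilon$ and $\kappa$.

**Proof.** *A fixed number of boxes.* For fixed $s$ and $\delta$, we first show how to list admissible tuples for $s$ boxes so that every possible kernel matrix is approximated entrywise within $\delta$.

Divide the real line into $O(d/\delta)$ closed intervals, on each of which $e^{-u^2}$ varies by at most $\delta/(3d)$. For each coordinate, try all assignments of these intervals to the $s^2$ coordinate differences. Linear programming finds one representative of each feasible assignment.

Now process the coordinates in order, extending each stored partial tuple by each representative. Among tuples whose partial kernel matrices fall into the same cube of a grid of side $\delta/(3d)$, keep only one. Kernel entries are products of numbers in $[0,1]$, so each coordinate adds at most $\delta/d$ to the error, including rounding. The time is polynomial.

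*A convex objective.* For $c\in(0,2]$, put $v_i(p)=(u_i\phi(p),\sqrt c\,\phi(p))$. Here $u_i=\sqrt{n^-/n^+}$ for positive examples and $u_i=-\sqrt{n^+/n^-}$ for negative ones. We may assume that $n^\pm\ge\kappa n$, so $\|v_i\|\le B=\sqrt{2+1/\kappa}$. For $\bar v=\frac1n\sum_iv_i(x_i)$, we have
$$(s_b-c\,s_t)/n=\|\bar v\|^2-c.\tag{7}$$
We minimize (7) within $4\delta$. If $n\le4B^2/\delta$, the first part of the proof does this directly. Otherwise we use a coordinatewise form of the Frank–Wolfe method [6], starting from any admissible data set.

Random sampling shows that $\bar v$ is within $B/\sqrt s$ of an average of $s$ of the vectors $v_j(x_j)$. For a sufficiently large constant $s$, we find such an average by enumeration. Applying the first part to these $s$ exact points and to $X_i$, we find $p\in X_i$ that minimizes $\langle\bar v,v_i(p)\rangle$ within $\delta$.

If $\langle\bar v,v_i(p)-v_i(x_i)\rangle\le-\delta$, we replace $x_i$ by $p$. This lowers $\|\bar v\|^2$ by at least $2\delta/n-4B^2/n^2\ge\delta/n$. So after at most $B^2n/\delta$ replacements, no index admits one. At that point, the average $\bar v'$ of any other admissible data set satisfies
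$$\|\bar v'\|^2\ge\|\bar v\|^2+2\langle\bar v,\bar v'-\bar v\rangle\ge\|\bar v\|^2-4\delta.$$

*Recovering the ratio.* Take $\delta=\varepsilon\kappa/16$, and try all multiples $c\le2$ of $\varepsilon/2$. For a $\kappa$-regular $x$, one of them lies between $\mathrm{CSM}(x)+\varepsilon/2$ and $\mathrm{CSM}(x)+\varepsilon$. For this $c$, the minimum of (7) is at most $-\varepsilon\kappa/2$, so the value that we find is at most $-\varepsilon\kappa/4$. A negative value of (7) implies $\mathrm{CSM}<c$. We return the data set found for the smallest $c$ at which the value is verified to be negative. ∎

## 5 Conclusion

For the Gaussian kernel, the cost of estimating classification quality under interval uncertainty is controlled by the ratio $\rho$ of the average box diameter to the bandwidth. For $\rho=O(\sqrt{\log N})$, a single polynomial-time algorithm approximates all possible kernel matrices, in any dimension, and hence the ranges of the usual quality measures. For $\rho$ as large as $(\log N)^{1/2+\gamma}$, five of the six endpoints are infeasible under the Satisfiability Hypothesis. The worst-case class separability remains feasible for every $\rho$.

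Three limitations remain. Our constants grow very rapidly with $1/\varepsilon$, so the algorithm establishes feasibility but is not yet practical. For the three ratios, we give no guarantee for data sets whose denominator is near zero. Finally, the lower bound determines the exponent 2, but it does not exclude time $2^{o(\rho^2)}N^{O(1)}$.
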